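# SHARP THRESHOLDS FOR THE LOCAL C_L CRITERION IN BROADBAND ESTIMATION OF LONG MEMORY, UNDER EXPONENTIAL COEFFICIENT DECAY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory parameter $d$ of a Gaussian series of length $n$ can be estimated by fitting a fractional exponential (FEXP) model, with the order chosen by a version of Mallows' $C_L$ based on the lowest $m$ Fourier frequencies. Hurvich (2001) proved that this criterion is asymptotically unbiased when $m$ is proportional to $n^\alpha$, $\frac12<\alpha<1$, and left its efficiency open. We keep his assumptions: the spectral density is fixed, and the short-memory cosine coefficients and the bias decay at a common exponential rate. Candidate orders are bounded by a power of $\log n$, and $m$ is at least a power of $n$. We show that the selected estimator has asymptotically the mean squared error of the best deterministic order if and only if $(m\log n)/n\to\infty$. If $m=n^{\alpha+o(1)}$ with $0<\alpha<1$, its mean squared error has exact order $1/(m\log^2n)$, against the optimal $(\log n)/n$. For such $m$ and $d\ne0$, unbiasedness holds uniformly in the order if and only if $m/(n/\log n)^{1/2}\to\infty$. When $m$ is proportional to $n$, we obtain the exact asymptotic risk and a normal limit for every stationary invertible Gaussian ARFIMA model with a nontrivial ARMA part.

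## 1. INTRODUCTION

Let $y_0,\dots,y_{n-1}$, with $n$ even, be a stretch of a stationary Gaussian process whose spectral density is
$$f(\omega)=|1-e^{-i\omega}|^{-2d}f^*(\omega),\qquad |d|<\tfrac12 .$$
The aim is to estimate $d$ when the smooth positive function $f^*$ is unknown. The FEXP estimator $\hat d_h$ regresses the log periodogram on $\log|1-e^{-i\omega}|$ and a cosine polynomial of order $h$. It goes back to Janacek (1982), and its theory for deterministic $h$ is due to Moulines and Soulier (1999) and Hurvich and Brodsky (2001). If the cosine coefficients of $\log f^*$ decay exponentially, a suitable $h$ makes $\mathrm{MSE}(h)=\mathrm E(\hat d_h-d)^2$ of order $(\log n)/n$.

Several data-driven choices of $h$ have been studied. Moulines and Soulier (2000) proved that the global $C_L$ is efficient for estimating the whole log spectrum, which is a different loss. Iouditsky, Moulines and Soulier (2001) constructed an adaptive estimator of $d$ that attains minimax rates up to a logarithmic factor; see also Hurvich, Moulines and Soulier (2002). Kruijer and Rousseau (2013) showed that, over Sobolev classes, priors suited to estimating $f$ can be suboptimal for $d$. We know of no earlier rule that has been proved to attain $\min_h\mathrm{MSE}(h)$ to first order.

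Hurvich (2001) proposed computing $C_L$ from the first $m$ frequencies only. His Theorems 1 and 2 show that, apart from constants free of $h$, its expectation is equivalent to $\mathrm{MSE}(h)$ when $m$ is proportional to $n^\alpha$ with $\frac12<\alpha<1$. He suggested that $\alpha>\frac12$ is unnecessary, and left open both the behaviour of the minimizer and the choice of $m$. The recent work of Hsieh and Hurvich (2026) on a related local criterion, for kernel spectral estimation, also concerns expectations only.

We settle these three questions under the assumptions of Hurvich (2001).

- Unbiasedness extends to $\alpha=\frac12$. For $d\neq0$ it fails for every $\alpha<\frac12$, and the boundary is $(n/\log n)^{1/2}$ (Theorem 1).
- The minimizer is efficient exactly when $m$ is of larger order than $n/\log n$. The selected estimator is then asymptotically normal, with an observable standard error. This is our main result (Theorem 2).
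- Every choice $m=n^\alpha$ with $\alpha<1$ loses a power of $n$, and we find the resulting risk to first order (Theorem 3).

Hurvich's lower bound on the bias excludes many ARMA spectra with complex roots. Theorem 4 gives the exact risk for all nonconstant ARMA spectra when $m$ is proportional to $n$.

Section 2 defines the criterion, and Section 3 contains the theorems and their proofs. Section 4 compares them with the published simulations. The assumptions are discussed in Appendix 1, and the lemmas are proved in Appendix 2.

## 2. THE LOCAL C_L CRITERION

Put $\tilde n=n/2-1$ and $\omega_j=2\pi j/n$. A function of $\omega$ is identified with its vector of values at $\omega_1,\dots,\omega_{\tilde n}$. Let $J_j=(2\pi n)^{-1/2}\sum_ty_te^{-i\omega_jt}$ and $I_j=|J_j|^2$. Let $y$ be the vector with entries $\log I_j+\gamma$, where $\gamma$ is Euler's constant. Write $y=\mu+\varepsilon$ with $\mu=\log f$, and put $\sigma^2=\pi^2/6$. With $V_k=\cos k\omega$, we assume throughout that
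$$\log f^*=\sum_{k\ge0}\gamma_kV_k,\qquad |\gamma_k|\le CA_k,\qquad A_k=a^k/k^p\quad(k\ge1),\tag{1}$$
where $0<a<1$ and $p\ge0$. Define
$$u_h=\sum_{k>h}\frac{V_k}k,\qquad r_h=\sum_{k>h}\gamma_kV_k,\qquad s_h=\sum_{k>h}\frac1{k^2},\qquad b_h=\frac1{2s_h}\sum_{k>h}\frac{\gamma_k}k .$$
Then $\mu=2du_0+\log f^*$. For $h\ge1$ we have $h<1/s_h<h+1$ and $|b_h|+\sup|r_h|\le CA_h$.

Let $Q_h$ be the orthogonal projection on the span of $V_0,\dots,V_h$, and put $\tilde u_h=(I-Q_h)u_0$. The hat matrix and the estimator are
$$H_h=Q_h+\frac{\tilde u_h\tilde u_h'}{\|\tilde u_h\|^2},\qquad \hat d_h=w_h'y,\qquad w_h=\frac{\tilde u_h}{2\|\tilde u_h\|^2}.$$
Thus $\hat d_h-d=\tilde b_h+w_h'\varepsilon$, where $\tilde b_h=w_h'r_h$. For $h\le k$, the vectors $w_h$ and $w_k$ have the same inner products with $V_0,\dots,V_h,u_0$. Writing $\nu_h=\|w_h\|^2$, we therefore have
$$H_hw_k=w_h,\qquad w_h'w_k=\nu_h\qquad(h\le k).\tag{2}$$

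Let $W$ be the projection on the first $m$ coordinates, and let $\|v\|_W=\|Wv\|$. Hurvich's criterion and its target are
$$C_L(h)=\|y-H_hy\|_W^2+2\sigma^2t_h,\qquad \mathrm{MISE}_m(h)=\mathrm E\|H_hy-\mu\|_W^2,$$
where $t_h=\mathrm{Tr}(WH_h)$. The choice $m=\tilde n$ gives the global criterion. Put
$$\delta_h=(I-H_h)\mu,\qquad x_h=\|\delta_h\|_W,\qquad M_h=H_hWH_h-H_hW-WH_h .$$
Minimizing $C_L$ is the same as minimizing
$$D(h)=C_L(h)-\|\varepsilon\|_W^2=x_h^2+2\delta_h'W(I-H_h)\varepsilon+\varepsilon'M_h\varepsilon+2\sigma^2t_h .\tag{3}$$

The main threshold has a simple heuristic explanation. The window contains $t_h\approx2mh/n$ effective parameters, and the quadratic form in (3) fluctuates by about $t_h^{1/2}$. The criterion can follow its mean only if $t_h\to\infty$ at the best order, and that order is proportional to $\log n$.

## 3. THEORETICAL RESULTS

The candidate orders are $h_-\le h\le\bar h$, with $h_-\ge1$ fixed. Maxima, sums and uniform statements in $h$ refer to this range. We suppose that, for some $K$ and some $\alpha_0>0$,
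$$\bar h/\log n\to\infty,\qquad \bar h=O(\log^Kn),\qquad n^{\alpha_0}\le m\le\tilde n .\tag{4}$$
Let $\hat h$ minimize $C_L$, and let $h^{\rm opt}$ minimize MSE. Besides (1) and (4), we use one of two conditions.

**ASSUMPTION 1.** For some $c>0$, $|b_h|\ge cA_h$ for all $h\ge h_-$.

**ASSUMPTION 2.** For some $c>0$ and $l_0$, $\max_{1\le l\le l_0}|\gamma_{h+l}|\ge cA_h$ for all $h\ge1$. In addition, $\liminf m/n>0$.

Since $hs_h\to1$, Assumption 1 of Hurvich (2001) implies ours for a suitable $h_-$.

Below, $n$ is large, and $c$ and $C$ are positive constants that may change from line to line. The symbol $\ell$ stands for a bound $C\log^Cn$, and $\asymp$ means that a ratio lies between $c$ and $C$. We write $\chi$ for an indicator, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_{BV}=\max_j|v_j|+\sum_j|v_{j+1}-v_j|$. Put
$$h^*=\frac{\log n}{2\log(1/a)},\qquad h_0=\lfloor h^*-\sqrt{h^*}\rfloor,\qquad h_1=\lceil h^*+\sqrt{h^*}\rceil,$$
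$$\kappa=\frac{mh^*}n,\qquad L_h=\log\Big(2+\frac n{mh}\Big),\qquad \rho=\frac1{m^{1/2}\log(2+1/\kappa)} .$$
The identity $u_0=-\log(2\sin(\omega/2))$ and summation by parts give, for $h\ge1$,
$$u_h(\omega)=\log\frac1{h\omega}+O(1)\quad(h\omega\le1),\qquad |u_h(\omega)|\le\frac C{h\omega}\quad(0<\omega\le\pi).\tag{5}$$

**LEMMA 1.**

(a) $\sum_{j,k}|\mathrm E\varepsilon_j\varepsilon_k-\sigma^2\chi_{\{j=k\}}|\le\ell$.

(b) *The means $\mathrm E\varepsilon_j$ are bounded, and $j\,\mathrm E\varepsilon_j\to\pi^{-1}d\tan(\pi d)$ whenever $j\to\infty$ and $j/n\to0$.*

(c) *On an enlarged probability space there is $g\sim N(0,\sigma^2I)$ such that $\|v'(\varepsilon-g)\|_{L^2}\le C\|v\|_{BV}\log^2n$ for every nonrandom $v$.*

**LEMMA 2.** *The following hold uniformly in $h$.*

(a) *The entries of $Q_h$ and $H_h$ are $O(\ell/n)$. Also*
$$\|\tilde u_h-u_h\|_{BV}+\|w_h\|_{BV}\le\ell/n,\qquad \|Q_hr_h\|_{BV}+\|\delta_h-r_h+2b_hu_h\|_{BV}\le\ell A_h/n,$$
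$$n\nu_h=1/s_h+O(\ell/n),\qquad \tilde b_h=b_h+O(\ell A_h/n).$$

(b) $\mathrm{Tr}(WQ_h)\le Cmh/n$, $\;t_h\le C(mh/n)L_h^2$, *and* $t_h=2mh/n+O(1)$.

(c) *For $h<k\le\bar h$,* $\|w_k-w_h\|_W^2\ge c(k-h)^2\min(m,n/k)/n^2$.

**LEMMA 3.** *Under either assumption, $x_h\asymp m^{1/2}A_hL_h$ uniformly in $h$.*

The ratio of successive terms of $A_hL_h$ lies in $[c,a]$, and $mL_h^2\le Cn$. Lemma 3 therefore gives
$$\sum_h\min(x_h,1/x_h)\le C,\qquad \tilde b_h^2\le Cx_h^2/m,\qquad \max_{h\ge h_1}(x_h+n^{1/2}|\tilde b_h|)\to0.\tag{6}$$

We compare the actual regression with one that has Gaussian errors. Let $\tilde D(h)$ be the right-hand side of (3) with $g$ in place of $\varepsilon$, and let $\tilde h$ minimize $\tilde D$ over $h_0\le h\le\bar h$. Put $N_h=w_h'g$ and $\tilde d_h=d+\tilde b_h+N_h$. By (2), $N_h$ has independent increments. Lemmas 1(c) and 2(a) give
$$\big\|\max_h|\hat d_h-\tilde d_h|\big\|_{L^2}\le\ell/n .\tag{7}$$
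Under Assumption 1 it follows that, uniformly in $h$,
$$\mathrm{MSE}(h)\sim b_h^2+\frac{\sigma^2}{ns_h},\qquad \mathrm{MSE}(h^{\rm opt})\sim\frac{\sigma^2h^*}n,\qquad h^{\rm opt}\sim h^* .\tag{8}$$
The last two statements hold because $nb_h^2/\log n\to\infty$ uniformly over $h<h_0$, while $nb_{h_1}^2\to0$.

**LEMMA 4.** *Under either assumption there are random variables $\Gamma\ge1$ and $\Delta\ge0$, with each moment of $\Gamma$ bounded in $n$ and $\mathrm E\Delta\le\ell m^{-1/2}$, such that for all $h$*
$$|D(h)-\tilde D(h)|\le m^{-1/4}x_h^2+\Delta,\tag{9}$$
$$|\tilde D(h)-x_h^2-\sigma^2t_h|\le\tfrac12x_h^2+\Gamma(1+t_h)^{2/3}.\tag{10}$$

**LEMMA 5.** *Under either assumption, if $n/m$ is bounded by a power of $\log n$, then $P(\hat h\ne\tilde h)\to0$ and $n\mathrm E(\hat d_{\hat h}-\tilde d_{\tilde h})^2\to0$.*

**LEMMA 6.** *Let Assumption 1 hold and let $m\bar h/n\to0$. Let $z_h$ be numbers with $z_h\sim2m^{1/2}L_hb_h$ uniformly in $h$. Put $\zeta=m^{-1/2}\sum_{j\le m}g_j$, and let $\Pi$ be the $z_h$ nearest to $\zeta$. Then $\mathrm E(z_{\hat h}-\Pi)^2\to0$ and $|\Pi|\le2|\zeta|+o(1)$. There is also a constant $C$ such that, for each fixed $\eta>0$ and large $n$,*
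$$P(|\Pi|\ge\eta)\ge P(\zeta\ge C\eta).$$

**LEMMA 7.** *Let Assumption 1 hold, let $\kappa$ be bounded, and let $m\bar h/n\ge c_0>0$. Put $T=\tilde d_{\tilde h}-d-N_{h_0}$. For some $c>0$,*
$$P\big(|T|\ge c\rho,\text{ and either }x_{\tilde h}>1\text{ or }\tilde h>\tfrac32h^*\big)\ge c .$$

Our first theorem finds the exact range of validity of Theorem 2 of Hurvich (2001). Its first assertion is a uniform version of his Theorem 1.

**THEOREM 1.** *Let Assumption 1 hold, and let $\log m/\log n\to\alpha\in(0,1)$. Then $\mathrm{MISE}_m(h)\sim4m\log^2(n/m)\,\mathrm{MSE}(h)$ uniformly in $h$, and*
$$\max_h\frac{\big|\mathrm E\,C_L(h)-\mathrm E\|\varepsilon\|_W^2-\mathrm{MISE}_m(h)\big|}{\mathrm{MISE}_m(h)}=O\Big(\frac1m\sqrt{\frac n{\log n}}\Big).$$
*If $d\ne0$, this order is exact, and it is attained along a sequence $h\sim h^*$.*

**PROOF OF THEOREM 1.** We have
$$H_hy-\mu=2(\hat d_h-d)\tilde u_h+Q_h\varepsilon-(I-Q_h)r_h .$$
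By (5) and Lemma 2, $\|\tilde u_h\|_W^2\sim m\log^2(n/m)$. By Lemmas 1(a) and 2, $\mathrm E\|Q_h\varepsilon\|_W^2\le Cmh/n$ and $\|(I-Q_h)r_h\|_W^2\le CmA_h^2$. Both bounds are $O(m\,\mathrm{MSE}(h))$ by (8). The first assertion follows from Minkowski's inequality.

By (3), the quantity inside the absolute value equals
$$2\delta_h'W\,\mathrm E\varepsilon+2[\sigma^2t_h-\mathrm E\,\varepsilon'H_hW\varepsilon].$$
The bracket is $O(\ell/n)$ by Lemmas 1(a) and 2(a). For $j\le m$, (5) gives $\delta_h(\omega_j)=-2b_h\log(n/j)+O(A_h\log\log n)$. Also
$$\sum_{j\le m}j^{-1}\log(n/j)\sim(\alpha-\alpha^2/2)\log^2n .$$
Lemma 1(b) now shows that the signed relative bias is, uniformly in $h$,
$$-\Big[\frac{\alpha(2-\alpha)\,d\tan(\pi d)}{2\pi(1-\alpha)^2}+o(1)\Big]\frac{b_h}{m\,\mathrm{MSE}(h)}+O(\ell/m).$$
By (8), $|b_h|/\mathrm{MSE}(h)$ is at most $C(n/h^*)^{1/2}$ for $h\ge h_0$, and at most $C/A_{h_0}=o((n/h^*)^{1/2})$ for $h<h_0$. It has exact order $(n/h^*)^{1/2}$ at the first $h$ for which $A_h\le(h^*/n)^{1/2}$, and this $h$ is asymptotic to $h^*$. ∎

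**THEOREM 2.** *Under Assumption 1, the following are equivalent:*

(a) $(m\log n)/n\to\infty$;

(b) $\mathrm E(\hat d_{\hat h}-d)^2/\mathrm{MSE}(h^{\rm opt})\to1$;

(c) $\mathrm{MSE}(\hat h)/\mathrm{MSE}(h^{\rm opt})\to1$ *in probability.*

*When they hold,*
$$\frac{\hat h}{h^*}\xrightarrow{P}1,\qquad \mathrm E(\hat d_{\hat h}-d)^2\sim\frac{\pi^2\log n}{12\,n\log(1/a)},\qquad \sqrt{\frac n{\hat h}}\,(\hat d_{\hat h}-d)\Rightarrow N\Big(0,\frac{\pi^2}6\Big).\tag{11}$$
*Along any sequence of sample sizes on which $\kappa$ is bounded,*
$$\liminf\rho^{-2}\big[\mathrm E(\hat d_{\hat h}-d)^2-\mathrm{MSE}(h^{\rm opt})\big]>0 .\tag{12}$$

Statement (c) evaluates the function MSE at the random order, in the manner of Shibata (1980). Statement (b) concerns the actual risk after selection.

**PROOF OF THEOREM 2.** *Sufficiency.* Suppose $\kappa\to\infty$, and put $\theta=|\tilde h/h^*-1|$. From $\tilde D(\tilde h)\le\tilde D(h_1)$, (6) and (10),
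$$\tfrac12x_{\tilde h}^2+\sigma^2(t_{\tilde h}-t_{h_1})\le C+\Gamma\big[(1+t_{\tilde h})^{2/3}+(1+t_{h_1})^{2/3}\big].$$
Since $\tilde h\ge h_0$, Lemma 2(b) gives $t_{\tilde h}-t_{h_1}\ge2\kappa\theta-o(\kappa)$, with a nonrandom remainder. Hence
$$x_{\tilde h}^2/\kappa+\theta\le o(1)+C\Gamma\kappa^{-1/3}(1+\theta)^{2/3}.$$
By Young's inequality, $C\Gamma\kappa^{-1/3}\theta^{2/3}\le\theta/2+C'\Gamma^3/\kappa$. Therefore $x_{\tilde h}^2/\kappa+\theta\le o(1)\Gamma^3$. In view of (6), both $n\tilde b_{\tilde h}^2/h^*$ and $\theta$ tend to zero in every $L^q$.

By (2) we may write $N_h=\sigma(h^*/n)^{1/2}B(n\nu_h/h^*)$, where $B$ is a standard Brownian motion. The variable
$$\sup_{t\ge0,\,t\ne1}\frac{|B(t)-B(1)|}{|t-1|^{1/3}+|t-1|}$$
is an almost surely finite supremum of a Gaussian process, so it has all moments. Since $n\nu_h=h+O(1)$, Hölder's inequality gives
$$(n/h^*)^{1/2}(\tilde d_{\tilde h}-d)-\sigma B(1)\to0\quad\text{in }L^2 .$$
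Lemma 5 now yields (11), and (8) yields (b) and (c).

*Necessity.* If (a) fails, pass to a subsequence on which $\kappa$ is bounded. The ratio $\rho^2/(h^*/n)=1/[\kappa\log^2(2+1/\kappa)]$ is then bounded away from zero, so (12) contradicts (b). Every such subsequence has a further subsequence of one of the two kinds below. It therefore suffices to prove (12), and to disprove (c), in each case.

*Case 1: $m\bar h/n\to0$.* Here $\kappa\to0$, so $h^*/n=o(\rho^2)$. By Lemma 6, for some constant $M$ the event $\frac12\le|z_{\hat h}|\le M$ has probability bounded away from zero. On this event $ch^*\le\hat h\le h_1$, by (4), (6) and Assumption 1. Hence $L_{\hat h}\asymp\log(2+1/\kappa)$ and $|b_{\hat h}|\ge c\rho$, which disproves (c). Doob's inequality gives
$$\max_{h\le h_1}|N_h|=O_P\big((h^*/n)^{1/2}\big)=o_P(\rho).$$
Together with (7), this shows that $\mathrm E(\hat d_{\hat h}-d)^2\ge c\rho^2$, and (12) follows.

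*Case 2: $m\bar h/n\ge c_0>0$.* Lemmas 5 and 7 apply. For $h\ge h_0$ we have $I-H_h=(I-H_h)(I-H_{h_0})$ and $w_h-w_{h_0}=(I-H_{h_0})w_h$. Thus $\tilde h$ and $T$ are functions of $(I-H_{h_0})g$, which is independent of $N_{h_0}$. Consequently
$$\mathrm E(\tilde d_{\tilde h}-d)^2=\sigma^2\nu_{h_0}+\mathrm ET^2\ge(1+o(1))\sigma^2h^*/n+c\rho^2 .$$
Lemma 5 and (8) give (12). On the event in Lemma 7, either $\tilde h>\frac32h^*$, or else $h_0\le\tilde h\le h_1$ and $|b_{\tilde h}|\ge c\rho$. In both cases $\mathrm{MSE}(\tilde h)\ge(1+c)\mathrm{MSE}(h^{\rm opt})$. Since $P(\hat h\neq\tilde h)\to0$, (c) fails. ∎

**THEOREM 3.** *Let Assumption 1 hold, and let $\log m/\log n\to\alpha\in(0,1)$. Let $Z_n$ be normal with mean zero and variance $\sigma^2/[4m\log^2(n/m)]$. Let $b(Z_n)$ be the member of $\{b_h:h_-\le h\le\bar h\}$ nearest to $Z_n$. Then*
$$\mathrm E(\hat d_{\hat h}-d)^2\sim\mathrm E\,b(Z_n)^2\asymp\frac1{m\log^2n}.$$
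*For every $\epsilon>0$, $\liminf P(|\hat h/h^{\rm opt}-\alpha|<\epsilon)\ge\frac12$.*

**PROOF OF THEOREM 3.** Here $L_h\sim\log(n/m)$ uniformly, so Lemma 6 applies with $z_h=2m^{1/2}\log(n/m)\,b_h$. Since $\|\max_h|N_h|\|_{L^2}\le\ell n^{-1/2}$, Lemma 6, Lemma 2(a) and (7) give
$$2m^{1/2}\log(n/m)\,(\hat d_{\hat h}-d)-\Pi\to0\quad\text{in }L^2 .$$
The variable $\Pi$ has the law of $2m^{1/2}\log(n/m)\,b(Z_n)$. The two bounds on $\Pi$ in Lemma 6 show that $\mathrm E\Pi^2\asymp1$. This proves the first statement.

On the event $\eta/2\le|z_{\hat h}|\le M$, we have $\hat h\log(1/a)=\frac12\log m+O(\log\log n)$. Hence $\hat h/h^{\rm opt}=\alpha+o(1)$ on this event. By Lemma 6, its limiting probability can be made at least $\frac12$ minus any given positive number, by taking $\eta$ small and $M$ large. ∎

Thus a narrow window selects the order whose bias best imitates the average noise in the window.

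**THEOREM 4.** *Under Assumption 2, (11) holds. In particular, it holds for the global criterion and every stationary invertible Gaussian ARFIMA process with nonconstant $f^*$. In that case $a$ is the largest modulus of a reciprocal autoregressive or moving average root, after common factors are cancelled.*

**PROOF OF THEOREM 4.** Here $\kappa\to\infty$. The derivation of (11) above used only Lemmas 2–5 and (6), all of which hold under Assumption 2. Appendix 1 verifies that assumption for ARMA spectra. ∎

## 4. COMPARISON WITH MONTE CARLO RESULTS

We have run no new simulations, but the theorems bear on two findings of Hurvich (2001). His Figures 1 and 3 show that the criterion is nearly unbiased at $m=n^{0.5}$. This value lies outside his Theorem 2 and is covered by our Theorem 1. His Table 3 nevertheless shows a larger risk after selection for $m=n^{0.5}$ than for $m=n^{0.8}$ in all six designs. That is the ordering given by Theorem 3.

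His sample sizes are too small to display the polynomial loss. For $n=4096$ and autoregressive coefficient $0.8$, the two windows give $mh^{\rm opt}/n\approx0.14$ and $1.7$, whereas this quantity tends to zero in Theorem 3. The global criterion had the smallest risk in four of the six designs.

## 5. DISCUSSION

Under Assumption 1 and for $d\neq0$, unbiasedness begins above $(n/\log n)^{1/2}$ frequencies, but efficiency begins only above $n/\log n$. Efficient local choices exist, such as $m=\lfloor n/\sqrt{\log n}\rfloor$. The global criterion is efficient too, so to first order no choice of $m$ is needed. In either case $\hat d_{\hat h}\pm1.96\,\sigma(\hat h/n)^{1/2}$ has limiting coverage $0.95$.

Our limits are for a fixed $f$, whereas the bounds of Iouditsky, Moulines and Soulier (2001) are uniform over classes. The distinction matters: in a related pointwise problem, Efromovich (1998) showed that the sharp minimax constant is lost under adaptation over analytic classes.

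A small modification adds uniform protection. Take any $\lambda_n\to\infty$ with $\lambda_n\le\log n$, and put $k=\lceil\lambda_n\log n\rceil$ and $\tau=\lambda_n(n^{-1}\log n)^{1/2}$. Let $\check d$ be the point of $[\hat d_k-\tau,\hat d_k+\tau]$ nearest to $\hat d_{\hat h}$. The constants in Lemmas 1(c) and 2(a) are uniform over each class (1) with $|d|\le d_0<\frac12$. Over such a class, the risk of $\check d$ is therefore at most $2\tau^2+2\mathrm{MSE}(k)=O(\lambda_n^2n^{-1}\log n)$. Also,
$$|\check d-d|\le|\hat d_{\hat h}-d|+(|\hat d_k-d|-\tau)_+ .$$
By (7) and the normal tail bound, the last term has $L^2$ norm $o((n^{-1}\log n)^{1/2})$. So $\check d$ retains the first-order risk bound of Theorems 2 and 4, while its worst-case risk exceeds $(\log n)/n$ by an arbitrarily slowly growing factor.

We have not treated power-law decay of the $\gamma_k$ or non-Gaussian data. Efficiency here is relative to the estimators $\hat d_h$, not to all estimators of $d$. Theorem 4 makes no comparison with $\min_h\mathrm{MSE}(h)$, because without Assumption 1 the bias can vanish by accident at a small order.

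## APPENDIX 1

Hurvich (2001, Appendix 1) verifies his assumption for ARMA spectra with a single dominant real root, and for certain dominant complex pairs. For an AR(1) or MA(1) spectrum, $\gamma_k=\pm2\phi^k/k$ with $0<|\phi|<1$. The series defining $b_h$ then has terms of one sign, or alternating terms of decreasing size. It never vanishes, so one may take $h_-=1$.

Any nonconstant stationary invertible ARMA spectrum is proportional to $\prod_{j=1}^{l_0}|1-\phi_je^{i\omega}|^{-2n_j}$. Here the $\phi_j$ are distinct, $0<|\phi_j|<1$, the $n_j$ are nonzero integers, and nonreal $\phi_j$ occur in conjugate pairs with equal exponents. Thus $k\gamma_k=2\sum_jn_j\phi_j^k$, and (1) holds with $p=1$ and $a=\max_j|\phi_j|$.

The vector $((h+l)\gamma_{h+l})_{l\le l_0}$ is the image of $(2n_j\phi_j^h)_{j\le l_0}$ under the invertible Vandermonde-type matrix $(\phi_j^l)$. Its norm is therefore at least $ca^h$. This gives the condition on the coefficients in Assumption 2.

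## APPENDIX 2

We use two published results.

*Komlós, Major and Tusnády (1976).* Let $X_j$ be i.i.d. with mean zero, variance $\sigma^2$, and a moment generating function that is finite near zero. They can be coupled with i.i.d. $N(0,\sigma^2)$ variables $g_j$ so that, for all $x>0$,
$$P\Big(\max_{k\le n}\Big|\sum_{j\le k}(X_j-g_j)\Big|>C\log n+x\Big)\le Ce^{-cx}.$$

*Móricz (1976), a special case of Theorem 1.* Let $q>2$ and $t_0\le\dots\le t_N$. If $\mathrm E|U_i-U_j|^q\le|t_i-t_j|^{q/2}$ for all $i,j$, then $\mathrm E\max_i|U_i-U_0|^q\le C_q(t_N-t_0)^{q/2}$.

**PROOF OF LEMMA 1.** The covariance bound and the standardization below follow Robinson (1995) and Moulines and Soulier (1999). The periodogram bias at fixed $j$ was studied by Hurvich and Beltrao (1993).

Write $f_x=f(2\pi x/n)$ for real $x$. Put $\xi_j=(2/f_j)^{1/2}(\mathrm{Re}\,J_j,\mathrm{Im}\,J_j)'$ and $\Omega_{jk}=\mathrm E\xi_j\xi_k'$. Then $\varepsilon_j=\Phi(\xi_j)$, where $\Phi(z)=\log(\|z\|^2/2)+\gamma$. By (1), on $(0,3\pi/2]$ we have $f(\omega)\asymp\omega^{-2d}$, $|f'|\le Cf/\omega$ and $|f''|\le Cf/\omega^2$.

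The moments $\mathrm EJ_j\bar J_k$ and $\mathrm EJ_jJ_k$ are integrals of $f/(2\pi n)$ against a product of two Dirichlet kernels. Replacing $f$ by the constant $f_j$ turns them into $f_j\chi_{\{j=k\}}$ and $0$. The error in either case is at most
$$C\int_0^{n/2}\frac{|f_x-f_j|\,dx}{(1+|x-j|)(1+|x-k|)} .$$
Let $k\le j$. On $[j/2,2j]$, use $|f_x-f_j|\le Cf_j|x-j|/j$. Elsewhere, use $|f_x-f_j|\le f_x+f_j$ and $|d|<\frac12$. The ranges $x<j/2$, $j/2\le x\le2j$ and $x>2j$ contribute at most $C(f_j+f_k)\log(2j)/j$, $Cf_j\log(2j)/j$ and $Cf_j/j$, respectively. Hence
$$\|\Omega_{jk}-\chi_{\{j=k\}}I\|_F\le C\frac{\log2j}j\Big(\frac jk\Big)^{|d|},\qquad \sum_{j,k}\|\Omega_{jk}-\chi_{\{j=k\}}I\|_F^2\le C\log^3n .\tag{13}$$

The eigenvalues of $\Omega_{jj}$ are also bounded below. Indeed, the variance of $\xi_j$ in any unit direction has the form
$$(\pi nf_j)^{-1}\int f(\omega)\Big|\sum_t\cos(\omega_jt+\psi)e^{-it\omega}\Big|^2d\omega .$$
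The sum has modulus $n/2$ at $\omega_j$ and derivative at most $n^2/2$. Its modulus is therefore at least $n/4$ when $|\omega-\omega_j|\le1/(2n)$.

Put $\tilde\xi_j=\Omega_{jj}^{-1/2}\xi_j$ and $\eta_j=\Phi(\tilde\xi_j)$. Then $\mathrm E\eta_j=0$, $\mathrm E\eta_j^2=\sigma^2$, and
$$|\varepsilon_j-\eta_j|=\big|\log(\tilde\xi_j'\Omega_{jj}\tilde\xi_j/\|\tilde\xi_j\|^2)\big|\le C\log(2j)/j .\tag{14}$$

Next let $\xi$ and $\xi^\dagger$ be jointly Gaussian standard bivariate vectors, and let their cross-covariance have singular values $\lambda_1\ge\lambda_2\ge0$. Rotate each vector so that the cross-covariance is diagonal. Mehler's formula then gives
$$\mathrm{Cov}(F(\xi),G(\xi^\dagger))=\sum_{i+k\ge1}F_{ik}G_{ik}\lambda_1^i\lambda_2^k,$$
where $F_{ik}$ and $G_{ik}$ are orthonormal Hermite coefficients. Even functions have no terms with $i+k=1$, so their correlation is at most $\lambda_1^2$ in modulus. The function $\Phi$ is rotation invariant and equals $-\sum_{q\ge1}\mathcal L_q(\|z\|^2/2)/q$, where $\mathcal L_q$ is the Laguerre polynomial. Its $q$th term has Hermite degree $2q$ and variance $q^{-2}$. Thus
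$$0\le\sum_{q\ge1}\lambda_2^{2q}/q^2\le\mathrm{Cov}(\Phi(\xi),\Phi(\xi^\dagger))\le\sigma^2\lambda_1^2 .\tag{15}$$

(a) Each $\varepsilon_j$ is an even function of $\tilde\xi_j$ with bounded variance. Hence $|\mathrm{Cov}(\varepsilon_j,\varepsilon_k)|\le C\|\Omega_{jk}\|_F^2$ for $j\ne k$. By (14), $\mathrm E\varepsilon_j$ and $\mathrm E\varepsilon_j^2-\sigma^2$ are $O(j^{-1}\log2j)$. Now sum, using (13).

(b) Expanding the logarithm in (14) gives $\mathrm E\varepsilon_j=\mathrm EI_j/f_j-1+O(j^{-2}\log^22j)$. By Fejér's formula,
$$j\Big(\frac{\mathrm EI_j}{f_j}-1\Big)=\int_0^{\pi/\omega_j}\sin^2(\pi jv)\,\frac{\omega_j^2}{4\pi^2\sin^2(\omega_jv/2)}\Big[\frac{f_{j(1+v)}+f_{j(1-v)}}{f_j}-2\Big]dv .$$
The bracket is $O(v^2)$ for $v\le\frac12$, and $O(1+(1+v)^{-2d}+|1-v|^{-2d})$ elsewhere. By dominated convergence, as $\omega_j\to0$ the factor multiplying $\sin^2(\pi jv)$ converges in $L^1(0,\infty)$ to $\pi^{-2}\Psi(v)$, where
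$$\Psi(v)=v^{-2}[(1+v)^{-2d}+|1-v|^{-2d}-2].$$
By the Riemann–Lebesgue lemma, the integral tends to $(2\pi^2)^{-1}\int_0^\infty\Psi$.

Now $\pi^{-1}\int_0^\infty\Psi$ is the inward normal derivative, at $x=1$, of the Poisson integral of $|x|^{-2d}$ in the upper half-plane. In polar coordinates that Poisson integral is $r^{-2d}\cos(2d(\vartheta-\pi/2))/\cos(\pi d)$. The derivative equals $2d\tan(\pi d)$, which proves (b).

(c) Let $\Sigma$ be the covariance matrix of the stacked vector $\tilde\xi$. Write $\tilde\xi=\Sigma^{1/2}\xi^0$ with $\xi^0$ standard normal. The variables $\eta_j^0=\Phi(\xi_j^0)$ are i.i.d. Let $\lambda_{(j)}\in[0,1]$ be the smaller eigenvalue of the $j$th diagonal block of $\Sigma^{1/2}$. Since $\mathrm{Tr}\,\Sigma=\mathrm{Tr}\,I$, (13) gives
$$\sum_j(1-\lambda_{(j)})\le\mathrm{Tr}(I-\Sigma^{1/2})=\tfrac12\|I-\Sigma^{1/2}\|_F^2\le\tfrac12\|I-\Sigma\|_F^2\le C\log^3n .$$
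By (15),
$$\mathrm{Var}(\eta_j-\eta_j^0)\le2\sum_q(1-\lambda_{(j)}^{2q})/q^2\le C(1-\lambda_{(j)})\log n+2/n .$$
All the covariances in (15) are nonnegative. So, for $j\ne k$,
$$\mathrm{Cov}(\eta_j-\eta_j^0,\eta_k-\eta_k^0)\le\mathrm{Cov}(\eta_j,\eta_k)\le C\|\Omega_{jk}\|_F^2 .$$
Every partial sum of $\eta_j-\eta_j^0$ therefore has variance at most $C\log^4n$. Apply the Komlós–Major–Tusnády theorem to the $\eta_j^0$, and use (14). This gives $\|\sum_{j\le k}(\varepsilon_j-g_j)\|_{L^2}\le C\log^2n$ for each $k$. Summation by parts and Minkowski's inequality complete the proof. ∎

**PROOF OF LEMMA 2.** (a) Calculations of this kind appear in Hurvich and Brodsky (2001). Let $F$ and $G$ be any of $V_k$ ($k\le\bar h$), $u_h$ and $r_h/A_h$. Their suprema and total variations on $[\omega_1,\pi]$ are at most $\ell$, and $\int_0^{\omega_1}|FG|\le\ell/n$. Their inner product as vectors is thus $\frac n{2\pi}\int_0^\pi FG+O(\ell)$.

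The inverse Gram matrix of $V_0,\dots,V_h$ is therefore $\mathrm{diag}(2/n,4/n,\dots,4/n)$, up to entries of order $\ell/n^2$. The coefficients of $Q_hu_h$ and $Q_hr_h/A_h$ in this basis are $O(\ell/n)$. Since $\tilde u_h=u_h-Q_hu_h$, we obtain
$$\|\tilde u_h\|^2=ns_h/4+O(\ell),\qquad \tilde u_h'r_h=ns_hb_h/2+O(\ell A_h).$$
All the assertions follow from these facts and the identity $\delta_h=r_h-Q_hr_h-2\tilde b_h\tilde u_h$.

(b) The diagonal entries of $Q_h$ are $O(h/n)$. More precisely,
$$\mathrm{Tr}(WQ_h)=\frac{2m}n+\frac4n\sum_{k=1}^h\sum_{j=1}^m\cos^2k\omega_j+o(1)=\frac{2m(h+1)}n+\sum_{k=1}^h\frac{\sin2k\omega_m}{2\pi k}+o(1).$$
The sine sum is uniformly bounded. The remaining part of $t_h$ is $\|\tilde u_h\|_W^2/\|\tilde u_h\|^2\le1$. It is also at most $C(mh/n)L_h^2$, by (5) and the bound
$$\sum_{j\le m}\log^2\Big(2+\frac1{h\omega_j}\Big)\le\sum_{j\le m}\Big(L_h+\log\frac mj\Big)^2\le CmL_h^2 .\tag{16}$$

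(c) By (a), entry by entry,
$$\frac n2(w_k-w_h)=\Big(\frac1{s_k}-\frac1{s_h}\Big)u_k-\frac1{s_h}\sum_{h<i\le k}\frac{V_i}i+O(\ell/n).$$
Each increment $1/s_{i+1}-1/s_i=[(i+1)^2s_is_{i+1}]^{-1}$ is at least $\frac12$. The second term has modulus at most $k-h$. By (5), the whole expression exceeds $k-h$ when $\omega\le c/k$. The window contains at least $c\min(m,n/k)$ such frequencies. ∎

**PROOF OF LEMMA 3.** By (5) and Lemma 2(a), $|\delta_h(\omega)|\le CA_h\log(2+1/(h\omega))$. The upper bound follows from (16).

Suppose Assumption 1 holds. When $h\omega$ is below a small constant, the term $2b_hu_h$ dominates $r_h$, so $|\delta_h(\omega)|\ge cA_h\log(2+1/(h\omega))$. For any fixed $\kappa_0$, these frequencies make up a fraction of the window bounded away from zero when $mh/n\le\kappa_0$. The lower bound follows in that case.

For $mh/n>\kappa_0$, write $r_h=\mathrm{Re}(e^{ih\omega}F_h)$, where $F_h(\omega)=\sum_{l\ge1}\gamma_{h+l}e^{il\omega}$. We have $|F_h'|\le CA_h$. Also $F_h(0)=2b_h+O(A_h/h)$, because $1/((h+l)s_h)=1+O(l/h)$. Hence
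$$\delta_h(\omega)=2b_h\cos h\omega+O\big(A_h[\omega+1/(h\omega)]\big).$$
Put $\omega^\circ=\min(\omega_m,c_1)$, and note that $h\omega^\circ\ge2c_1\kappa_0$. Choose $c_1$ small and then $\kappa_0$ large. On $[\omega^\circ/2,\omega^\circ]$ the remainder is then at most $|b_h|/2$, and $|\cos h\omega_j|\ge\frac12$ at no fewer than $cm$ frequencies. Since $L_h\asymp1$ here, the lower bound follows.

Suppose instead that Assumption 2 holds, and fix $0<\omega^\circ<\liminf\omega_m$. By comparison of sums and integrals, it suffices to bound
$$\mathcal J_h=A_h^{-2}\int_0^{\omega^\circ}(r_h-2b_hu_h)^2$$
away from zero. The integrand is analytic on $(0,\pi)$. So $\mathcal J_h=0$ would force $k\gamma_k=2b_h$ for all $k>h$, and hence $\gamma_k=0$ for all $k>h$. This is excluded.

From any sequence $h\to\infty$, extract a subsequence on which the coefficients of $F_h/A_h$ converge. They are bounded by $Ca^l$, so $F_h/A_h$ converges uniformly to an analytic function $F$. By Assumption 2, $F$ is not identically zero. Since $\int_0^\pi u_h^2\to0$, the Riemann–Lebesgue lemma gives $\mathcal J_h\to\frac12\int_0^{\omega^\circ}|F|^2>0$. Thus $\inf_h\mathcal J_h>0$. ∎

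**PROOF OF LEMMA 4.** Define
$$S(z)=\max_h\big\{|\delta_h'Wz|/x_h+\|H_hz\|+\|H_hWz\|\big\}.$$
There are at most $\ell$ orders, each with a projection of rank at most $\ell$, so $\|S(g)\|_{L^2}\le\ell$. By the proof of Lemma 2,
$$\|H_hz\|\le\ell n^{-1/2}\max(|V_0'z|,\dots,|V_h'z|,|\tilde u_h'z|).$$
The vectors $V_k$ and $\tilde u_h$ have $BV$ norm at most $\ell$. By Lemma 3, $\|\delta_h\|_{BV}/x_h\le\ell m^{-1/2}$. Multiplication by $W$ at most doubles a $BV$ norm. So Lemma 1(c) shows that $S_1=S(\varepsilon-g)$ satisfies $\|S_1\|_{L^2}\le\ell m^{-1/2}$.

Since $z'M_hz=\|H_hz\|_W^2-2(H_hz)'(H_hWz)$, (3) gives
$$|D(h)-\tilde D(h)|\le CS_1\big(x_h+S(g)+S_1\big).$$
This implies (9), with $\Delta=C(m^{1/4}S_1^2+S_1S(g))$.

Next, $\mathrm{Tr}\,M_h=-t_h$, so
$$\tilde D(h)=x_h^2+\sigma^2t_h+2x_hZ_h+U_h .\tag{17}$$
Here $Z_h=\delta_h'W(I-H_h)g/x_h$ is centred normal with variance at most $\sigma^2$, and $U_h=g'M_hg-\mathrm E\,g'M_hg$. For $q\ge1$, the normal tail bound gives
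$$\mathrm E(2x_h|Z_h|-x_h^2/2)_+^q\le C_q\min(x_h,1/x_h).$$
By (6), each moment of $\Lambda=\max_h(2x_h|Z_h|-x_h^2/2)_+$ is bounded.

For $h<k$, the matrix $P=H_k-H_h$ is a projection, and
$$M_k-M_h=PWH_k+H_hWP-PW-WP .$$
Hence $\|M_k-M_h\|_F\le4\|WP\|_F=4(t_k-t_h)^{1/2}$. The $L^q$ norm of a centred Gaussian quadratic form is at most $C_q$ times the Frobenius norm of its matrix. So $\|U_k-U_h\|_{L^q}\le C_q(t_k-t_h)^{1/2}$. The same holds with the zero projection as an initial term. Móricz's inequality gives, for $q>2$ and $x>0$,
$$\Big\|\max_{h:\,t_h\le x}|U_h|\Big\|_{L^q}\le C_qx^{1/2}.\tag{18}$$
Summing over dyadic ranges of $1+t_h$ shows that $\Xi=\max_h|U_h|/(1+t_h)^{2/3}$ has $L^q$ norm at most $C_q\sum_{i\ge0}2^{-i/6}$. Thus (10) holds with $\Gamma=1+\Lambda+\Xi$. ∎

We record two consequences. By (10) and Young's inequality,
$$\tfrac12(x_h^2+\sigma^2t_h)-C\Gamma^3\le\tilde D(h)\le\tfrac32(x_h^2+\sigma^2t_h)+C\Gamma^3 .\tag{19}$$
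Comparing each minimizer with $h_1$, and using (6) and (9), we obtain
$$x_{\hat h}^2+x_{\tilde h}^2\le C(t_{h_1}+\Gamma^3+\Delta).\tag{20}$$

**PROOF OF LEMMA 5.** We first show that near ties are rare. For $h<k$, let $v$ be the unit vector in the direction of $w_{h+1}-w_h$. By (2), $(I-H_h)v=v$ and $(I-H_k)v=0$. By Lemma 2(a) and (c), $\|v\|_W^2\ge1/\ell$.

Condition on the component of $g$ orthogonal to $v$. Then $\tilde D(h)-\tilde D(k)$ is a quadratic in the normal variable $v'g$, with leading coefficient $\|v\|_W^2$. The set on which its modulus is at most $\eta$ has length at most $4\eta^{1/2}/\|v\|_W$. A union bound gives
$$P\big(|\tilde D(h)-\tilde D(k)|\le3n^{-1/5}\text{ for some }h\ne k\big)\le\ell n^{-1/10}.\tag{21}$$

By Lemma 3, there is $c_1>0$ such that $x_h^2\ge\exp(2c_1\sqrt{\log n})$ for all $h<h_0$. Consider the event on which $\Gamma^3\le\exp(c_1\sqrt{\log n})$ and $\Delta\le n^{-1/5}$. On it, (20) gives $\hat h\ge h_0$. Then (9) and (20) give $0\le\tilde D(\hat h)-\tilde D(\tilde h)\le3n^{-1/5}$. By Markov's inequality and (21),
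$$P(\hat h\ne\tilde h)\le C\exp(-c_1\sqrt{\log n}).$$
Finally, (6), (7), (20) and the Cauchy–Schwarz inequality yield
$$n\mathrm E(\hat d_{\hat h}-\tilde d_{\tilde h})^2\le\frac\ell n+\ell\,\mathrm E\Big[\big(\Gamma^3+\Delta+n\max_hN_h^2\big)\chi_{\{\hat h\ne\tilde h\}}\Big]\le\ell m^{-1/2}+\ell P(\hat h\ne\tilde h)^{1/2}.$$
The right-hand side tends to zero. ∎

**PROOF OF LEMMA 6.** Here $\min_hL_h\to\infty$, and $\max_ht_h=t_{\bar h}\to0$ by Lemma 2(b). For $j\le m$, (5) gives
$$\delta_h(\omega_j)=-2b_hL_h+O\big(A_h[1+\log(m/j)]\big).$$
Hence $\|W\delta_h+z_hm^{-1/2}WV_0\|=o(x_h)$ and $|z_h|\sim x_h$, uniformly in $h$. Also $\|H_hW\delta_h\|\le\|H_hW\|_F\,x_h=t_h^{1/2}x_h$. Therefore
$$x_hZ_h=-z_h\zeta+e_h'g,$$
with nonrandom vectors satisfying $\|e_h\|=o(x_h)$ uniformly. By (6), $\mathrm E\sum_h|e_h'g|/(1+x_h^2)\to0$. By (18), $\max_h|U_h|\to0$ in probability. Combining these facts with (9) and (17),
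$$\max_h\frac{|D(h)+\zeta^2-(z_h-\zeta)^2|}{1+z_h^2}\xrightarrow{P}0.\tag{22}$$

Since $z_{\bar h}\to0$, we have $|\Pi|\le2|\zeta|+o(1)$. By (20), $z_{\hat h}^2$ is uniformly integrable. It follows from (22) that
$$0\le(z_{\hat h}-\zeta)^2-(\Pi-\zeta)^2=(z_{\hat h}-\Pi)(z_{\hat h}+\Pi-2\zeta)\xrightarrow{P}0 .$$
Fix a large $M$ and a small $\eta$. Suppose that this product is at most $\eta^2$, that $|z_{\hat h}-\Pi|>\eta$, and that both points lie in $[-M,M]$. Then $\zeta$ is within $\eta$ of the midpoint of two of the $z_h$ in $[-M,M]$. By the geometric decay in Lemma 3, those $z_h$ are covered by $O(\log(M/\eta))$ intervals of length $2\eta$. The event therefore has probability $O(\eta\log^2(M/\eta))$. Letting $\eta\to0$ and then $M\to\infty$ shows that $z_{\hat h}-\Pi\to0$ in probability. Uniform integrability gives convergence in $L^2$.

Finally, $|z_{h_-}|\to\infty$, $z_{\bar h}\to0$, and $|z_{h+1}/z_h|\ge c$. So some $z_h$ has modulus in $[\eta,C\eta]$. If $\zeta$ has the same sign as this $z_h$ and $|\zeta|\ge C\eta$, then $|\Pi|\ge\eta$. ∎

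**PROOF OF LEMMA 7.** We use a standard change-of-measure argument: the event is shown to be likely after a bounded shift of $g$. Let $h_2=\max(\lceil2h^*\rceil,\lfloor c_0n/m\rfloor)$. Then
$$h_2\le\bar h,\qquad h_2\asymp n/m,\qquad t_{h_2}\le C,\qquad \nu_{h_2}-\nu_{h_0}\asymp1/m .$$
Define the unit vector $v=(w_{h_2}-w_{h_0})/(\nu_{h_2}-\nu_{h_0})^{1/2}$, and put $v_h=(I-H_h)v$. By (2), $v_h=0$ for $h\ge h_2$, while
$$v_h=(w_{h_2}-w_h)/(\nu_{h_2}-\nu_{h_0})^{1/2}\qquad(h_0\le h\le h_2).$$
Lemma 2(c) gives $\|v_h\|_W^2\ge c$ for $h_0\le h\le\frac34h_2$.

Replace $g$ by $g+\lambda v$, where $\lambda>0$ is fixed. Let $h_\lambda$ and $T_\lambda$ be the resulting values of $\tilde h$ and $T$. Up to a term free of $h$, the new criterion is
$$D_\lambda(h)=\tilde D(h)+\lambda^2\|v_h\|_W^2+2\lambda v_h'W\delta_h+2\lambda v_h'W(I-H_h)g .$$
The last inner product is bounded in modulus, for all $h$, by
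$$Y=|v'Wg|+\|H_{h_2}Wg\|+\max_{h\le h_2}\|H_hg\|_W .$$
The vectors $WH_hg$ form a martingale in $h$. Doob's inequality gives $\mathrm EY^2\le C(1+t_{h_2})\le C$.

Choose a constant $G$ such that $\Gamma^3+Y\le G$ with probability at least $0.9$. On this event, (19) gives three bounds:

- $D_\lambda(h_2)\le CG$.
- For $h\ge h_2$, $D_\lambda(h)\ge\sigma^2t_h/2-CG$.
- For $h_0\le h\le\frac34h_2$ with $x_h\le1$, $D_\lambda(h)\ge c\lambda^2-2\lambda(1+G)-CG$.

By the first two bounds and Lemma 2(b), $h_\lambda\le Mh_2$ for a constant $M$ that does not depend on $\lambda$. By the first and third, if $\lambda$ is large, then either $h_\lambda>\frac34h_2\ge\frac32h^*$ or $x_{h_\lambda}>1$.

By Doob's inequality, choose $G_1$ such that $\max_{h\le Mh_2}|N_h|\le G_1m^{-1/2}$ with probability at least $0.9$. At $h=h_\lambda$,
$$T_\lambda=\tilde b_h+(N_h-N_{h_0})+\lambda\,\frac{\nu_{\min(h,h_2)}-\nu_{h_0}}{(\nu_{h_2}-\nu_{h_0})^{1/2}} .$$
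If $h_\lambda>\frac34h_2$, then on the two events just chosen,
$$T_\lambda\ge(c\lambda-2G_1-o(1))\,m^{-1/2}\ge c\rho,$$
provided $\lambda$ is large enough. Fix such a $\lambda$.

If $x_{h_\lambda}>1$, then $h_0\le h_\lambda\le h_1$ by (6). Lemma 3 and Assumption 1 give $|\tilde b_{h_\lambda}|\ge c\rho$. Uniformly on this range of orders, the other two terms of $T_\lambda$ are $O_P((h^*)^{1/4}n^{-1/2})$ and $O(n^{-1/2})$. Both are $o_P(\rho)$, because $\rho^2\ge ch^*/n$.

The event in the lemma can be written as $\{g\in\mathcal E\}$. We have shown that $P(g+\lambda v\in\mathcal E)\ge\frac12$ for large $n$. The likelihood ratio of the shift has second moment $\exp(\lambda^2/\sigma^2)$. By the Cauchy–Schwarz inequality, $P(g\in\mathcal E)\ge\frac14\exp(-\lambda^2/\sigma^2)$. ∎
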